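\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\TR}{\mathsf{T}}
\newcommand{\rU}{\mathrm{U}}
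\newcommand{\rO}{\mathrm{O}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The tenfold way of testing pure Gaussian states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iyer, O'Gorman, Parekh, Thompson, and Zhao showed that five classes of pure Gaussian states can be tested to trace distance $\eps$ with $\Theta(1/\eps^2)$ copies, whatever the number of modes $n$. They asked which other classes admit size-independent testers. We determine how far their theorem extends under symmetry constraints, and we find a geometric obstruction that applies to all smooth classes. For pure inputs, two-sided error, and arbitrary joint measurements, we prove the following.
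\begin{enumerate}
\item Let $n\ge4$ and $\eps\le10^{-3}$. Testing the fermionic Gaussian states fixed by a group of Gaussian symmetries takes $\Theta(1/\eps^2)$ copies if the group is unitary. It takes $\Theta((1+\sqrt D)/\eps^2)$ copies if the group contains an antiunitary, where $D$ is the dimension of the class. So exactly three of the ten Altland--Zirnbauer classes have size-independent testers. The other seven take $\Theta(n/\eps^2)$ copies at constant filling.
\item For $\eps\le10^{-3}$, bosonic Gaussian states with real wavefunctions take $\Theta(n/\eps^2)$ copies, and real coherent states take $\Theta(\sqrt n/\eps^2)$.
\item Let $\calM$ be a compact smooth proper submanifold of the pure states in finite dimension, and let $\eps$ be below a threshold depending on $\calM$. Testing $\calM$ takes $\Theta((1+\kappa)/\eps^2)$ copies, where $\kappa$ measures how far its tangent spaces are from being complex. At any such fixed $\eps$, products of $n$ states from $\calM$ can be tested with a number of copies independent of $n$ if and only if $\calM$ is a complex submanifold.
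\end{enumerate}
The size-dependent lower bounds all follow from one inequality: the holomorphic Hessian of the acceptance probability of a $t$-copy measurement has Frobenius norm $O(t)$, in any dimension.
\end{abstract}

\section{Introduction}

A property tester for a class $\calC$ of pure states receives copies of an unknown state and decides whether it lies in $\calC$ or far from it \cite{MdW}. For a few classes, the number of copies does not depend on the size of the system. Product states \cite{HM} and stabilizer states \cite{GNW} were the first examples. Iyer, O'Gorman, Parekh, Thompson, and Zhao \cite{IOPTZ} recently added five more: fermionic Gaussian states, Slater determinants, bosonic Gaussian states with and without displacement, and coherent states. They ask what else belongs on this list.

Their two fermionic classes begin a familiar sequence. Free-fermion ground states fall into ten symmetry classes \cite{AZ,Kit,KZ}, with all Gaussian states forming class D and Slater determinants forming class A. The other eight are also compact symmetric spaces described by a covariance matrix, so one might expect them to be equally easy to test. We show that seven of them are not. The reason has little to do with fermions, which leads to a broader question.

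\begin{question}
What do the known constant-copy classes have in common, and how many copies does it cost to give that feature up?
\end{question}

The common feature is complex structure. In each known example, if a state can be moved within the class along a tangent vector $v$, then it can also be moved along $\ri v$. We compute the cost of losing this property in three settings:
\begin{itemize}
\item \textbf{Symmetric fermionic Gaussian states}, for an arbitrary group of unitary and antiunitary Gaussian symmetries. These include the ground states of topological insulators and superconductors, and Hartree--Fock states with real orbitals.
\item \textbf{Real bosonic Gaussian states}, such as the ground states of networks of coupled oscillators without magnetic fields.
\item \textbf{Smooth classes}, meaning arbitrary compact submanifolds of the space of pure states, and their tensor powers.
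\end{itemize}

\subsection{Main results}

Inputs are pure throughout, and $\dist$ is the trace distance.

\begin{definition}[Copy complexity]
A $t$-copy $\eps$-tester for $\calC$ is a two-outcome measurement on $\psi^{\otimes t}$ that accepts with probability at least $2/3$ if $\psi\in\calC$, and at most $1/3$ if $\dist(\psi,\calC)\ge\eps$. We write $N(\calC,\eps)$ for the least such $t$.
\end{definition}

A \emph{Gaussian symmetry} of $n$ fermionic modes is a unitary or antiunitary operator whose conjugation action preserves the real span of the Majorana operators. For a group $G$ of such operators, let $\calX(G)$ be the set of pure Gaussian states that every $g\in G$ fixes up to a phase. Let $G_0$ be the subgroup of unitary elements. A \emph{sector} is a connected component of $\calX(G_0)$. For example, choosing a sector may fix the parity or the particle number.

\begin{theorem}[Symmetric fermionic Gaussian states]\label{thm:fermion}
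Let $G$ be a group of Gaussian symmetries on $n\ge4$ modes. Let $\calC$ be the intersection of $\calX(G)$ with any union of sectors, and suppose it is nonempty. Let $D$ be the largest real dimension of a component of $\calC$. For $0<\eps\le10^{-3}$,
\[
N(\calC,\eps)=\begin{cases}\Theta(1/\eps^2)&\text{if $G$ is unitary,}\\[2pt] \Theta\big((1+\sqrt D)/\eps^2\big)&\text{if $G$ contains an antiunitary.}\end{cases}
\]
The implied constants are universal.
\end{theorem}

Table~\ref{tab} lists the ten standard cases. The theorem also covers lattice translations, point groups, and magnetic space groups.

\begin{table}[t]
\centering\small
\begin{tabular}{lllcl}
\hline
\textbf{Class}&\textbf{Symmetries}&\textbf{States}&$D$&\textbf{Copies}\\
\hline
D&none&$\rO(2n)/\rU(n)$&&$\Theta(1/\eps^2)$ \cite{IOPTZ}\\
A&charge&$\rU(n)/(\rU(\eta)\times\rU(n-\eta))$&&$\Theta(1/\eps^2)$ \cite{IOPTZ}\\
C&spin&$\Sp(n/2)/\rU(n/2)$&&$\Theta(1/\eps^2)$\\
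\hline
BDI&$\TR_+$&$\rO(n)$&$n(n-1)/2$&$\Theta(n/\eps^2)$\\
DIII&$\TR_-$&$\rU(n)/\Sp(n/2)$&$n(n-1)/2$&$\Theta(n/\eps^2)$\\
CI&spin, $\TR_-$&$\rU(n/2)/\rO(n/2)$&$n(n+2)/8$&$\Theta(n/\eps^2)$\\
AIII&charge, $\mathsf S$&$\rU(n/2)$&$n^2/4$&$\Theta(n/\eps^2)$\\
CII&charge, $\TR_-$, $\mathsf S$&$\Sp(n/4)$&$n(n+2)/8$&$\Theta(n/\eps^2)$\\
AI&charge, $\TR_+$&$\rO(n)/(\rO(\eta)\times\rO(n-\eta))$&$\eta(n-\eta)$&$\Theta(\sqrt{\eta(n-\eta)}/\eps^2)$\\
AII&charge, $\TR_-$&$\Sp(\frac n2)/(\Sp(\frac\eta2)\times\Sp(\frac{n-\eta}2))$&$\eta(n-\eta)$&$\Theta(\sqrt{\eta(n-\eta)}/\eps^2)$\\
\hline
\end{tabular}
\caption{Theorem~\ref{thm:fermion} for the ten classes \cite{AZ,Kit,KZ}, on $n\ge4$ modes with $\eps\le10^{-3}$. Charge and spin denote $\rU(1)$ and $\mathrm{SU}(2)$ symmetry. $\TR_+$ and $\TR_-$ are spinless and Kramers time reversal, and $\mathsf S$ is the antiunitary particle--hole (chiral) symmetry. The particle number satisfies $0<\eta<n$, and the arguments of all groups are assumed to be integers.}
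\label{tab}
\end{table}

Call a bosonic state \emph{real} if its position wavefunction is real up to a global phase.

\begin{theorem}[Real bosonic Gaussian states]\label{thm:boson}
On $n\ge1$ modes and for $0<\eps\le10^{-3}$, the copy complexity is $\Theta(n/\eps^2)$ for real Gaussian states and for real zero-mean Gaussian states. It is $\Theta(\sqrt n/\eps^2)$ for real coherent states. No energy bound is assumed.
\end{theorem}

The classes BDI and AI consist of the fermionic Gaussian states and Slater determinants with real amplitudes. Thus all five size-independent bounds of \cite{IOPTZ} fail once amplitudes are required to be real.

Now let $\calM$ be a nonempty compact smooth submanifold, without boundary, of the projective space of $\C^d$. Assume it is not the whole space. Its tangent space at $\varphi$ is a real subspace $T_\varphi\subseteq\varphi^\perp$. Choose a basis $(e_a)$ of $T_\varphi$ that is orthonormal for $\Re\ip{\cdot}{\cdot}$, and define
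\begin{equation}\label{eq:kappa}
\kappa(\varphi)=\Big\|\sum_a e_a\otimes e_a\Big\|,\qquad \kappa=\max_{\varphi\in\calM}\kappa(\varphi).
\end{equation}
The tensor product is over $\C$, so a pair $e,\ri e$ contributes zero. Lemma~\ref{lem:tangent} shows that $\kappa=0$ exactly when $\calM$ is a complex submanifold. It also shows that $\kappa^2=\dim\calM$ when all inner products between tangent vectors are real.

\begin{theorem}[Smooth classes]\label{thm:smooth}
There are universal constants $c,C>0$ such that, for every $\calM$ as above, there is $\eps_0(\calM)>0$ with
\[
c\,\frac{1+\kappa}{\eps^2}\le N(\calM,\eps)\le C\,\frac{1+\kappa}{\eps^2}\qquad\text{for all }0<\eps\le\eps_0(\calM).
\]
\end{theorem}

In particular, a family of smooth classes can satisfy a dimension-free $O(1/\eps^2)$ bound, as in \cite{IOPTZ}, only if $\kappa$ stays bounded. For tensor powers we obtain an equivalence at fixed $\eps$.

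\begin{theorem}[Dichotomy for tensor powers]\label{thm:power}
Let $\calM^{\otimes n}=\{\varphi_1\otimes\dots\otimes\varphi_n:\varphi_j\in\calM\}$. There is $\eps_0(\calM)>0$ such that, for all $n\ge1$ and $0<\eps\le\eps_0(\calM)$:
\begin{enumerate}
\item if $\kappa=0$, then $N(\calM^{\otimes n},\eps)\le C_\calM/\eps^2$, with $C_\calM$ independent of $n$;
\item if $\kappa>0$, then $N(\calM^{\otimes n},\eps)\ge c\,\kappa\sqrt n/\eps^2$, with $c>0$ universal.
\end{enumerate}
\end{theorem}

\begin{remark}
Our lower bounds apply to tolerant testers as well. Our upper bounds are for intolerant testing, and they may measure many copies jointly. Since $\eps_0$ depends on $\calM$, Theorem~\ref{thm:smooth} does not say that bounded $\kappa$ suffices for a dimension-free tester at a fixed $\eps$.
\end{remark}

\subsection{Technical overview}

\paragraph{Lower bounds.} The lower bounds of \cite{IOPTZ} compare two fixed states, which can never give more than order $1/\eps^2$. We compare two ensembles, in three steps.
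\begin{enumerate}
\item \textbf{Choose a holomorphic chart.} Parametrize nearby states as $\varphi_z$ with $z\in\C^m$, and let $p(z)$ be the acceptance probability of a $t$-copy measurement.
\item \textbf{Bound half of the Hessian.} The mixed derivatives $\partial_a\bar\partial_bp$ form a matrix whose Frobenius norm can grow with $m$. The holomorphic derivatives $\partial_a\partial_bp$ behave better. They are essentially the coordinates of a single vector of norm $O(t)$, so their Frobenius norm is $O(t)$.
\item \textbf{Multiply by $\ri$.} Draw a Gaussian vector $X$ tangent to the class, and compare $\varphi_X$ with $\varphi_{\ri X}$. The vectors $X$ and $\ri X$ have the same Hermitian covariance. The mixed derivatives therefore cancel when we interpolate between them, leaving a bias of $O(t\norm{\Ex XX^T}_F)$.
\end{enumerate}
If $X$ has length about $\eps$ and is spread over $D$ real directions, this bias is $O(t\eps^2/\sqrt D)$.

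\paragraph{Upper bounds.} Given a budget of $O(t)$ copies, we first run a tester from \cite{IOPTZ} at distance about $1/\sqrt t$. If the input passes, then $t$ further copies of it are close to $t$ copies of an exactly Gaussian state. We then estimate the squared norm of the part of the covariance matrix that is odd under time reversal. The variance of this estimate is controlled by the dimension of the class, which may be much smaller than the number of observables involved. For a general manifold, we locate the input by tomography and apply the same estimator to the normal directions.

\subsection{Related work}

\paragraph{Gaussianity testing.} Size-independent testers were found concurrently with \cite{IOPTZ} in \cite{YPH,WL,BCWW}, building on characterizations in \cite{Bra,GWM}. These testers have perfect completeness. We use them as black boxes. We know of no earlier tight bounds for general symmetry groups or for general smooth classes.

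\paragraph{Testing time reversal.} Haug, Bharti, and Koh \cite{HBK} showed that testing whether an arbitrary vector in $\C^d$ is real takes $\Omega(\sqrt d)$ copies. At constant $\eps$, this is the lower bound for class AI with one particle. Liu et al.\ \cite{LDT} study the time-reversal symmetry of dynamics, where entangled probes give constant query complexity.

\paragraph{Mixedness testing.} Rubin \cite{Rub} proves that $\Theta(m/r^2)$ copies distinguish the maximally mixed state on $m$ fermionic modes from Gibbs states of quadratic Hamiltonians of small coefficient norm $r$. He also describes a trace-distance version due to He. Gaussian purifications of the maximally mixed state form a BDI manifold, so these results are the closest precedent for that row of Table~\ref{tab}. Rubin's two-copy statistic is of the same kind as ours. Such statistics go back to \cite{BOW}, and to classical Gaussian mean testing \cite{IS}.

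\paragraph{Geometry of quantum statistical models.} The position of a tangent space relative to multiplication by $\ri$ is known to govern attainable precision in pure-state \emph{estimation} \cite{Mat}. Quantum analogues of the $\chi^2$ test appear in \cite{KH}. The interpolation in Lemma~\ref{lem:interp} is the standard one from Gaussian comparison inequalities \cite{Ver}.

\section{Preliminaries}

\paragraph{Notation.} The letters $c,C$ denote positive universal constants that may change between occurrences. A subscript $\calM$ marks dependence on $\calM$. Inside $\dist$, a nonzero vector stands for its ray. We use
\begin{equation}\label{eq:copies}
\dist(\psi^{\otimes t},\varphi^{\otimes t})\le\sqrt t\,\dist(\psi,\varphi).
\end{equation}
In particular, if $\varphi\in\calC$ and $\dist(\psi,\calC)\ge\eps$, then
\begin{equation}\label{eq:twopoint}
N(\calC,\eps)\ge\frac1{9\dist(\psi,\varphi)^2}.
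\end{equation}

\subsection{Fermions}

Let $\gamma_1,\dots,\gamma_{2n}$ be the Majorana operators. The covariance matrix $\Gamma_{jk}=\frac\ri2\langle[\gamma_j,\gamma_k]\rangle$ identifies pure Gaussian states with real antisymmetric orthogonal matrices \cite{Bra}. A Gaussian symmetry $g$ acts by $g\cdot\Gamma=\pm O_g\Gamma O_g^T$, where $O_g$ is orthogonal and the minus sign occurs for antiunitary $g$. We extend this action linearly to all real antisymmetric matrices.

Every pure Gaussian state $\varphi$ is the vacuum of a set of quasiparticle operators $c_j$. This identifies Fock space with the exterior algebra generated by the $c_j^\dagger$.

\begin{fact}[Thouless form and normal form \cite{Tho,BM}]\label{fact:thouless}
The Gaussian states not orthogonal to $\varphi$ are the rays of $\exp(Z)\varphi$, where $Z$ ranges over two-quasiparticle vectors, and each ray occurs once. After a unitary change of the $c_j$, any such $Z$ equals $\sum_js_jc_{2j-1}^\dagger c_{2j}^\dagger$ with $s_j\ge0$ and $\sum_js_j^2=\norm Z^2$.
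\end{fact}

\begin{lemma}\label{lem:metric}
Pure Gaussian states $\varphi,\varphi'$ satisfy $\dist(\varphi,\varphi')^2\le\frac18\norm{\Gamma-\Gamma'}_F^2$. If $\dist(\varphi,\varphi')^2\le\frac12$, they also satisfy $\norm{\Gamma-\Gamma'}_F^2\le32\dist(\varphi,\varphi')^2$.
\end{lemma}

\begin{proof}
The quasiparticle number of $\varphi$ has expectation $\frac n2-\frac14\tr(\Gamma^T\Gamma')=\frac18\norm{\Gamma-\Gamma'}_F^2$ in $\varphi'$. Markov's inequality gives the first claim. For the second, put $s_j=\tan\theta_j$ in the normal form of $\varphi'$. The same expectation is then
\[
2\sum_j\sin^2\theta_j\le-2\ln\prod_j\cos^2\theta_j=-2\ln\big(1-\dist(\varphi,\varphi')^2\big)\le4\dist(\varphi,\varphi')^2.\qedhere
\]
\end{proof}

\subsection{Known testers}

\begin{fact}[{\cite[Theorem 1.4]{IOPTZ}, \cite[Theorem II.1]{YPH}, \cite{HM}}]\label{fact:known}
Let $\calP$ be the class of pure fermionic Gaussian states, bosonic Gaussian states, zero-mean bosonic Gaussian states, coherent states, or multipartite product states. Then $N(\calP,\xi)\le C/\xi^2$ for all $0<\xi<1$.
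\end{fact}

\begin{lemma}[Reduction to a promise]\label{lem:promise}
Let $\calC\subseteq\calP$, where $N(\calP,\xi)\le C/\xi^2$ for all $0<\xi<1$. Suppose a measurement on $t\ge1/\eps^2$ copies accepts states of $\calC$, and rejects states of $\calP$ that are $\eps/2$-far from $\calC$, each with probability at least $0.8$. Then $N(\calC,\eps)=O(t)$.
\end{lemma}

\begin{proof}
First test $\calP$ at distance $\xi=1/(100\sqrt t)$, with error reduced to $0.01$ by majority vote. Then apply the given measurement, and accept if both steps accept. Completeness is clear. An input that is $\eps$-far from $\calC$ is either $\xi$-far from $\calP$ or within $\xi$ of some $\varphi\in\calP$. In the first case the first step rejects it with probability at least $0.99$. In the second case $\varphi$ is $\eps/2$-far from $\calC$, so by \eqref{eq:copies} the second step rejects with probability at least $0.79$.
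\end{proof}

\subsection{Statistics}

\begin{lemma}\label{lem:smallball}
If $Q$ is a positive semidefinite quadratic form in a centered Gaussian vector and $\Ex Q>0$, then $\Pr[Q\le\delta\,\Ex Q]\le\sqrt{e\delta}$ for all $\delta>0$.
\end{lemma}

\begin{proof}
Normalize so that $Q=\sum_j\lambda_jg_j^2$, with $\sum_j\lambda_j=1$ and independent standard Gaussians $g_j$. Then $\Ex e^{-sQ}=\prod_j(1+2s\lambda_j)^{-1/2}\le(1+2s)^{-1/2}$. Apply Markov's inequality with $s=1/(2\delta)$.
\end{proof}

\begin{lemma}[Estimating a squared norm]\label{lem:ustat}
Let $h_a$ be finitely many observables, let $s_a\in\{\pm1\}$, and let $t\ge2$. For a state $\psi$, put $m_a=\langle h_a\rangle_\psi$ and $v_a=(h_a-m_a)\psi$. On $\psi^{\otimes t}$, the observable
\[
\widehat\mu=\frac1{t(t-1)}\sum_{i\ne j}\sum_as_a\,h_a^{(i)}h_a^{(j)}
\]
has mean $\mu=\sum_as_am_a^2$ and variance
\begin{equation}\label{eq:var}
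\Var\widehat\mu=\frac4t\Big\|\sum_as_am_av_a\Big\|^2+\frac2{t(t-1)}\Big\|\sum_as_a\,v_a\otimes v_a\Big\|^2.
\end{equation}
If the real-linear map $x\mapsto\sum_ax_av_a$ has norm at most $L$ and real rank at most $r$, then
\begin{equation}\label{eq:var2}
\Var\widehat\mu\le\frac{4L^2|m|^2}t+\frac{8rL^4}{t^2}.
\end{equation}
\end{lemma}

\begin{proof}
Substitute $h_a\psi=m_a\psi+v_a$ in $\widehat\mu\,\psi^{\otimes t}$. Besides $\mu\,\psi^{\otimes t}$, we obtain $\frac2t\sum_as_am_av_a$ on each single register and $\frac2{t(t-1)}\sum_as_av_a\otimes v_a$ on each unordered pair, with $\psi$ elsewhere. Since $v_a\perp\psi$, these terms are mutually orthogonal. This proves \eqref{eq:var}.

Let $V$ be the Gram matrix of the $v_a$. The last squared norm in \eqref{eq:var} is at most $\norm V_F^2$. Both $V$ and $\overline V$ are positive semidefinite, so $\tr(V\overline V)\ge0$ and $\norm V_F^2\le2\norm{\Re V}_F^2\le2rL^4$.
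\end{proof}

\section{The central framework: Lower bounds from holomorphy}

Write $\partial_a$ for the holomorphic derivative $\partial/\partial z_a$. Write $\partial f$ for the vector $(\partial_af)_a$ and $\partial^2f$ for the symmetric matrix $(\partial_a\partial_bf)_{ab}$.

\begin{definition}[Regular charts]
Let $K\ge1$. A $K$-regular chart is a holomorphic map $F$ from $\{z\in\C^m:|z|<1/2\}$ to $\calH\setminus\{0\}$ such that, at every point,
\[
\Big\|\sum_aw_a\partial_aF\Big\|\le K|w|\,\norm F,\qquad
\Big\|\sum_{a,b}W_{ab}\partial_a\partial_bF\Big\|\le K^2\norm W_F\norm F
\]
for all $w\in\C^m$ and all complex symmetric matrices $W$. We write $\varphi_z=F(z)/\norm{F(z)}$.
\end{definition}

\subsection{The Hessian of a tester}

\begin{lemma}\label{lem:hessian}
Let $F$ be a $K$-regular chart, let $0\preceq E\preceq I$ act on $\calH^{\otimes t}$, and put $p(z)=\langle\varphi_z^{\otimes t}|E|\varphi_z^{\otimes t}\rangle$. Then $|\partial p|\le K\sqrt t$ and $\norm{\partial^2p}_F\le3K^2t$ at every point.
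\end{lemma}

\begin{proof}
Fix $z$ and rescale $F$ so that $\varphi=F(z)$ is a unit vector. For small $w$, put $\widetilde F(w)=F(z+w)/\ip\varphi{F(z+w)}$. Then $p(z+w)$ is the value at $w'=w$ of
\[
\frac{\langle\widetilde F(w')^{\otimes t}|E|\widetilde F(w)^{\otimes t}\rangle}{\ip{\widetilde F(w')}{\widetilde F(w)}^t}.
\]
This expression is antiholomorphic in $w'$ and holomorphic in $w$. We may therefore compute holomorphic derivatives at $0$ with $w'=0$, where the denominator is identically $1$. Thus $\partial p$ and $\partial^2p$ are the derivatives at $0$ of $\langle\varphi^{\otimes t}|E|\widetilde F(w)^{\otimes t}\rangle$. Since $\norm{E\varphi^{\otimes t}}\le1$, it suffices to bound the derivatives of $\widetilde F^{\otimes t}$.

Let $Q$ project onto $\varphi^\perp$, and put $\beta_a=\ip\varphi{\partial_aF}$, so that $|\beta|\le K$. The first and second derivatives of $\widetilde F$ at $0$ are
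\[
u_a=Q\,\partial_aF,\qquad u_{ab}=Q\,\partial_a\partial_bF-\beta_au_b-\beta_bu_a.
\]
They are all orthogonal to $\varphi$. For a unit vector $w$ and a symmetric $W$ with $\norm W_F=1$, regularity gives
\[
\Big\|\sum w_au_a\Big\|\le K,\qquad\Big\|\sum W_{ab}\,u_a\otimes u_b\Big\|\le K^2,\qquad\Big\|\sum W_{ab}u_{ab}\Big\|\le3K^2.
\]
The vector $\sum w_a\partial_a\widetilde F^{\otimes t}$ is a sum of $t$ orthogonal terms of norm at most $K$. This proves the first bound. The vector $\sum W_{ab}\partial_a\partial_b\widetilde F^{\otimes t}$ has one term $2\sum W_{ab}u_a\otimes u_b$ for each unordered pair of registers, and one term $\sum W_{ab}u_{ab}$ for each register. These terms are mutually orthogonal, so its squared norm is at most $\big(4\binom t2+9t\big)K^4\le9t^2K^4$. Maximizing over $W$ proves the second bound.
\end{proof}

\subsection{Small Hessians imply indistinguishability}

\begin{lemma}\label{lem:interp}
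Let $f:\C^m\to\R$ be smooth and compactly supported, and let $X$ be a centered Gaussian vector in $\C^m\cong\R^{2m}$. Then
\[
|\Ex f(X)-\Ex f(\ri X)|\le2\,\norm{\Ex XX^T}_F\,\sup_z\norm{\partial^2f(z)}_F.
\]
\end{lemma}

\begin{proof}
Let $X',X''$ be independent copies of $X$, and put $Y_u=\sqrt{1-u}\,X'+\ri\sqrt u\,X''$. The second derivative of $f$ along a direction $w$ is
\[
f''[w]=2\Re\sum_{a,b}w_aw_b\,\partial_a\partial_bf+2\sum_{a,b}w_a\overline{w_b}\,\partial_a\bar\partial_bf.
\]
Replacing $w$ by $\ri w$ negates the first sum and preserves the second. Gaussian integration by parts therefore gives
\[
\frac d{du}\Ex f(Y_u)=\frac12\Ex\big[f''(Y_u)[\ri X]-f''(Y_u)[X]\big]=-2\Re\sum_{a,b}\Ex[X_aX_b]\;\Ex\,\partial_a\partial_bf(Y_u).
\]
Apply Cauchy--Schwarz and integrate over $u\in[0,1]$.
\end{proof}

\begin{theorem}[Master lower bound]\label{thm:master}
Suppose $\calC$ has a $t$-copy $\eps$-tester. Let $F$ be a $K$-regular chart and $X$ a centered Gaussian vector in $\C^m$. Suppose that, with probability at least $0.9$, all three of the following hold:
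\[
|X|\le\tfrac13,\qquad\dist(\varphi_X,\calC)\le\frac1{100\sqrt t},\qquad\dist(\varphi_{\ri X},\calC)\ge\eps.
\]
Then $t\,K^2\norm{\Ex XX^T}_F\ge c$.
\end{theorem}

\begin{proof}
Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[0,1/9]$ and $0$ on $[1/5,\infty)$. Let $p$ be the acceptance probability of the tester, and put $f(z)=\chi(|z|^2)p(z)$, extended by zero. Then
\[
\partial^2f=\chi\,\partial^2p+\chi'\big(\bar z\,(\partial p)^T+(\partial p)\,\bar z^T\big)+\chi''p\,\bar z\bar z^T,
\]
so Lemma~\ref{lem:hessian} gives $\norm{\partial^2f}_F\le CK^2t$. The hypotheses and \eqref{eq:copies} give $\Ex f(X)\ge0.9(\frac23-0.01)>0.59$ and $\Ex f(\ri X)\le0.9\cdot\frac13+0.1=0.4$. Now apply Lemma~\ref{lem:interp}.
\end{proof}

\subsection{Charts on Fock space}

View fermionic and bosonic Fock space as exterior and symmetric algebras. Let $Z_1,\dots,Z_m$ be orthonormal $k$-particle vectors, where $k=2$ for fermions and $k\in\{1,2\}$ for bosons. We call
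\[
F(z)=\exp\Big(\sum_az_aZ_a\Big)|0\rangle
\]
an \emph{exponential chart}.

\begin{lemma}\label{lem:chart}
Every exponential chart $F$ is $17$-regular, and so is $\Pi F$ for any orthogonal projector $\Pi$ that fixes the vacuum. For $F$ itself, $|\ip{\varphi_z}{\varphi_{-z}}|\le e^{-2|z|^2}$ whenever $|z|<1/2$.
\end{lemma}

\begin{proof}
Multiplication maps the $j$th tensor power of the $k$-particle space to the $kj$-particle space. This map is $((kj)!/k!^j)^{1/2}$ times the symmetrizer or antisymmetrizer, so its norm is at most $2^{j/2}j!$. Hence, for a tensor $W$ of order $l\in\{0,1,2\}$, the contraction of $W$ with $\partial^lF(z)$ has norm at most
\[
\norm W_F\sum_{j\ge0}2^{(j+l)/2}\frac{(j+l)!}{j!}|z|^j=\norm W_F\,\frac{2^{l/2}\,l!}{(1-\sqrt2|z|)^{l+1}}.
\]
For $|z|<1/2$ the series converges. The last fraction is below $17$ for $l=1$ and below $17^2$ for $l=2$. Since $\norm{\Pi F}\ge1$, regularity follows.

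For $k=1$, the overlap is exactly $e^{-2|z|^2}$. For fermions, the normal form gives overlap $\prod_j\frac{1-s_j^2}{1+s_j^2}$ with $\sum_js_j^2=|z|^2$. For bosons with $k=2$, the Takagi form $\frac12\sum_js_j(a_j^\dagger)^2$ gives the square root of the same product, with $\sum_js_j^2=2|z|^2$. In both cases, use $\frac{1-y}{1+y}\le e^{-2y}$.
\end{proof}

\begin{corollary}[Antiunitary symmetry]\label{cor:anti}
Let $F$ be an exponential chart on $\C^m$, and let $\TR$ be an antiunitary with $\TR F(z)=F(\bar z)$. Suppose $\calC$ contains $\varphi_x$ for all real $x$ with $|x|<1/2$, and $\TR$ fixes every state of $\calC$ up to a phase. Then $N(\calC,\eps)\ge c\sqrt m/\eps^2$ for $0<\eps\le10^{-3}$.
\end{corollary}

\begin{proof}
For real $x$, the operator $\TR$ exchanges $\varphi_{\ri x}$ and $\varphi_{-\ri x}$. These two states are therefore equally far from each state of $\calC$. For $|x|\le1/3$, the triangle inequality and Lemma~\ref{lem:chart} give
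\[
\dist(\varphi_{\ri x},\calC)\ge\tfrac12\dist(\varphi_{\ri x},\varphi_{-\ri x})\ge\tfrac12\sqrt{1-e^{-4|x|^2}}\ge|x|/\sqrt2.
\]
Let $X\in\R^m$ be centered Gaussian with covariance $(50\eps)^2I/m$. Markov's inequality gives $\Pr[|X|>1/3]<0.03$, and Lemma~\ref{lem:smallball} gives $\Pr[|X|^2\le2\eps^2]<0.05$. So Theorem~\ref{thm:master} applies, with $\norm{\Ex XX^T}_F=(50\eps)^2/\sqrt m$.
\end{proof}

\begin{remark}
Such a class has no tester with perfect completeness for small $\eps$, with any number of copies. If $(I-E)^{1/2}F(x)^{\otimes t}$ vanishes for real $x$, then by holomorphy it vanishes on the whole chart.
\end{remark}

\section{Testing symmetric fermionic Gaussian states}

This section proves Theorem~\ref{thm:fermion}. When $G\ne G_0$, fix an antiunitary $\TR\in G$, so that $G=G_0\cup\TR G_0$.

\subsection{Geometry of the class}

For $\varphi\in\calX(G_0)$, let $\calZ_\varphi$ be the complex space of two-quasiparticle vectors on which each $g\in G_0$ acts by the same phase as on $\varphi$.

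\begin{lemma}\label{lem:local}
The states of $\calX(G_0)$ not orthogonal to $\varphi$ are exactly the rays of $\exp(Z)\varphi$ with $Z\in\calZ_\varphi$. Suppose also that $G\neq G_0$ and $\varphi\in\calX(G)$, and choose the phase of $\TR$ so that $\TR\varphi=\varphi$. Then $\calZ_\varphi$ has an orthonormal basis whose exponential chart satisfies $\TR F(z)=F(\bar z)$. In this chart, $\varphi_z\in\calX(G)$ exactly when $z$ is real.
\end{lemma}

\begin{proof}
Multiply each $g$ that fixes the ray of $\varphi$ by a phase, so that $g\varphi=\varphi$. Conjugation by $g$ preserves the span of the operators $c_j$ that annihilate $\varphi$, and hence the span of their adjoints. Therefore $g\exp(Z)\varphi=\exp(gZ)\varphi$. The first claim follows from the uniqueness in Fact~\ref{fact:thouless}.

Since $G_0$ is normal in $G$ and contains $\TR^2$, the operator $\TR$ restricts to an antiunitary involution of $\calZ_\varphi$. Such an involution has an orthonormal basis of fixed vectors. The remaining claims follow, again by uniqueness.
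\end{proof}

We record three consequences.
\begin{enumerate}
\item[(S1)] Nonorthogonal states of $\calX(G_0)$ lie in the same sector. Distinct sectors $\sigma$ therefore span orthogonal subspaces $\calH_\sigma$, and there are finitely many sectors.
\item[(S2)] Each $g\in G_0$ acts on $\calH_\sigma$ as a scalar. Indeed, its eigenvalue varies continuously over the connected set $\sigma$ and takes finitely many values.
\item[(S3)] Each sector $\sigma$ is a complex manifold, of complex dimension $\dim\calZ_\varphi$ for every $\varphi\in\sigma$. If $G\ne G_0$ and $\sigma$ meets $\calX(G)$, this number is also the real dimension of $\sigma\cap\calX(G)$.
\end{enumerate}

\begin{lemma}[Rounding]\label{lem:round}
Let $H$ be $G_0$ or $G$, and let $\varphi$ be a pure Gaussian state with covariance matrix $\Gamma$. Suppose $H$ fixes a real antisymmetric matrix $\overline\Gamma$ with $\norm{\overline\Gamma-\Gamma}_F<1$. Then $\dist(\varphi,\calX(H))\le\norm{\overline\Gamma-\Gamma}_F$.
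\end{lemma}

\begin{proof}
The matrix $\overline\Gamma$ is invertible. Its polar factor $\Gamma'=\overline\Gamma(\overline\Gamma^T\overline\Gamma)^{-1/2}$ is antisymmetric, orthogonal, and fixed by $H$. It is also a nearest orthogonal matrix to $\overline\Gamma$ in Frobenius norm, so $\norm{\Gamma'-\Gamma}_F\le2\norm{\overline\Gamma-\Gamma}_F$. Apply Lemma~\ref{lem:metric}.
\end{proof}

\subsection{Hard instances}

Take $\varphi\in\calC$, with quasiparticle operators $c_j$. By \cite[Section 9.2]{IOPTZ}, every pure Gaussian state $\varphi'$ satisfies $|\ip{\varphi'}\varphi|+|\ip{\varphi'}{c_1^\dagger c_2^\dagger c_3^\dagger c_4^\dagger\varphi}|\le1$. Hence $\sqrt{1-\eps^2}\,\varphi+\eps\,c_1^\dagger c_2^\dagger c_3^\dagger c_4^\dagger\varphi$ is $\eps$-far from all Gaussian states, and \eqref{eq:twopoint} gives $N(\calC,\eps)\ge1/(9\eps^2)$.

If $G\ne G_0$ and $D\ge1$, choose $\varphi$ in a component of $\calC$ of dimension $D$. The chart of Lemma~\ref{lem:local} satisfies the hypotheses of Corollary~\ref{cor:anti} with $m=D$. Thus $N(\calC,\eps)\ge c\sqrt D/\eps^2$. This proves the lower bounds in Theorem~\ref{thm:fermion}.

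\subsection{The algorithm}

Let $\calP$ be the union of the sectors that meet $\calC$. If $G=G_0$, then $\calP=\calC$, and the next proposition completes the proof.

\begin{proposition}[Unitary symmetries]\label{prop:unitary}
$N(\calP,\xi)\le C/\xi^2$ for all $0<\xi<1$.
\end{proposition}

\begin{proof}
Put $\delta=\xi/25$, and accept if both of the following steps accept.
\begin{enumerate}
\item Test Gaussianity at distance $\delta$ using Fact~\ref{fact:known}, with error at most $0.01$.
\item Measure each of $\lceil6/\delta^2\rceil$ copies with the projectors onto the spaces $\calH_\sigma$ and their joint complement. Accept if all outcomes are the same sector $\sigma\subseteq\calP$.
\end{enumerate}
States of $\calP$ pass with probability at least $0.99$. Conversely, suppose $\psi$ passes with probability more than $1/3$. Then $\psi$ is within $\delta$ of a Gaussian state $\varphi$. It also has weight more than $1-\delta^2$ on some $\calH_\sigma$ with $\sigma\subseteq\calP$, since otherwise the second step accepts with probability at most $(1-\delta^2)^{5/\delta^2}\le e^{-5}$.

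Thus $\varphi$ is within $2\delta$ of a state in $\calH_\sigma$. By (S2), $\dist(g\varphi,\varphi)\le4\delta$ for all $g\in G_0$. Lemma~\ref{lem:metric} then gives $\norm{g\cdot\Gamma-\Gamma}_F\le23\delta$. Average $\Gamma$ over the compact closure of the action of $G_0$, and apply Lemma~\ref{lem:round}. We obtain $\varphi'\in\calX(G_0)$ within $23\delta$ of $\varphi$. This state is within $25\delta<1$ of a state in $\calH_\sigma$, so it lies in $\sigma$ by (S1). Hence $\dist(\psi,\calP)\le24\delta<\xi$.
\end{proof}

Now suppose $G\ne G_0$. The operator $\TR$ acts as an orthogonal involution on the space of real antisymmetric matrices fixed by $G_0$. Let $(A_a)$ be a Frobenius-orthonormal basis of its $-1$ eigenspace. Put
\[
h(A)=\ri\sum_{j,k}A_{jk}\gamma_j\gamma_k,\qquad h_a=h(A_a),\qquad s_a=1.
\]
We measure the observable $\widehat\mu$ of Lemma~\ref{lem:ustat} on $t=\lceil C(1+\sqrt D)/\eps^2\rceil$ copies, and accept if the outcome is at most $\eps^2/8$.

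\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:fermion}]
By Proposition~\ref{prop:unitary} and Lemma~\ref{lem:promise}, it suffices to analyze an input $\varphi\in\calP$. Split its covariance matrix as $\Gamma=\Gamma_++\Gamma_-$, where $\TR\cdot\Gamma_\pm=\pm\Gamma_\pm$. Since $\langle h(A)\rangle=\tr(A^T\Gamma)$, we have $\mu=|m|^2=\norm{\Gamma_-}_F^2$.

If $\varphi\in\calC$, then $\mu=0$. If $\dist(\varphi,\calC)\ge\eps/2$, then $\mu\ge\eps^2/4$. Otherwise, Lemma~\ref{lem:round} applied to $\Gamma_+$ would give a state of $\calX(G)$ at distance less than $\eps/2$ from $\varphi$, and that state would lie in $\calC$ by (S1).

To bound the variance, let $A$ be a real combination of the $A_a$, and put $v(A)=(h(A)-\langle h(A)\rangle)\varphi$. The matrix $J_{jk}=\langle\gamma_j\gamma_k\rangle=(I-\ri\Gamma)_{jk}$ has operator norm $2$. Wick's theorem gives
\[
\norm{v(A)}^2=2\tr(A^TJAJ^T)\le8\norm A_F^2.
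\]
Moreover, $v(A)$ is a two-quasiparticle vector and $h(A)$ commutes with $G_0$. Hence $v(A)\in\calZ_\varphi$, which has real dimension at most $2D$ by (S3). So \eqref{eq:var2} applies with $L^2=8$ and $r=2D$:
\[
\Var\widehat\mu\le\frac{32\mu}t+\frac{1024D}{t^2}.
\]
When $\mu=0$, the outcome must deviate from its mean by $\eps^2/8$ to cause an error. When $\mu\ge\eps^2/4$, it must deviate by $\mu/2$. In both cases, Chebyshev's inequality bounds the error probability by $O(1/(t\eps^2)+D/(t^2\eps^4))$. This is at most $0.1$ for a large enough universal $C$.
\end{proof}

\section{Testing real bosonic Gaussian states}

This section proves Theorem~\ref{thm:boson}.

\subsection{Hard instances}

Let $\TR$ be complex conjugation of position wavefunctions. It fixes the Fock basis. Apply Corollary~\ref{cor:anti} with $(Z_a)$ equal to the one-photon Fock basis for coherent states, and to the two-photon Fock basis for the other two classes. This gives $m=n$ and $m=n(n+1)/2$, respectively, and proves the lower bounds.

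\subsection{The algorithm}

By Fact~\ref{fact:known} and Lemma~\ref{lem:promise}, we may assume that the input is coherent, zero-mean Gaussian, or Gaussian, as appropriate. Its wavefunction is
\[
\varphi(x)\propto\exp\big(-\tfrac12y^TAy+\tfrac\ri2y^TBy+\ri\,k^Ty\big),\qquad y=x-x_0,
\]
where $A\succ0$ and $B$ are real symmetric matrices and $x_0,k\in\R^n$. Put $b=\norm{A^{-1/2}BA^{-1/2}}_F$ and $\ell=|A^{-1/2}k|$. Real states have $b=\ell=0$.

Deleting the phase $\theta=\frac12y^TBy+k^Ty$ produces a real state of the same type. Its squared distance from $\varphi$ is $1-|\Ex e^{\ri\theta}|^2\le\Var\theta=b^2/8+\ell^2/2$, where $x$ has density $|\varphi|^2$. So an input that is $\eps/2$-far from the real class has $b\ge\eps$ or $\ell\ge\eps/2$.

\paragraph{Coherent states.} Here $A=I$ and $B=0$. Apply Lemma~\ref{lem:ustat} to the momenta $p_1,\dots,p_n$, with all signs positive. Then $\mu=\ell^2$, $L^2=1/2$, and $r=n$. By Chebyshev's inequality, $O(\sqrt n/\eps^2)$ copies separate $\ell=0$ from $\ell\ge\eps/2$.

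\paragraph{Zero-mean Gaussian states.} Here $x_0=k=0$. Put $h_{jk}=\frac12(x_jp_k+p_kx_j)$ and $h(R)=\sum_{j,k}R_{jk}h_{jk}$. Let $(R_a)$ be an orthonormal basis of the real $n\times n$ matrices whose elements are symmetric ($s_a=1$) or antisymmetric ($s_a=-1$). Then
\[
\sum_as_a\,h(R_a)\otimes h(R_a)=\sum_{j,k}h_{jk}\otimes h_{kj}.
\]
The resulting operator $\widehat\mu$ is symmetric on Schwartz functions and commutes with complex conjugation. It therefore has a self-adjoint extension, which we measure. Its first two moments on Gaussian inputs are given by Lemma~\ref{lem:ustat}.

The right side above is invariant under linear changes of the position coordinates. To compute the moments, we may thus assume $A=I$. Then $p_j\varphi=((\ri I+B)x)_j\varphi$ and $\langle h(R)\rangle=\frac12\tr(RB)$. In particular, $m_a=0$ whenever $s_a=-1$, and $\mu=|m|^2=b^2/4$. With $W=R(\ri I+B)$,
\[
\norm{(h(R)-\langle h(R)\rangle)\varphi}^2=\Ex\big|x^TWx-\Ex\,x^TWx\big|^2\le\tfrac12\norm W_F^2\le\tfrac12(1+b^2)\norm R_F^2.
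\]
Equation \eqref{eq:var2} now gives $\Var\widehat\mu\le C(1+b^2)\mu/t+Cn^2(1+b^2)^2/t^2$. For $b\ge\eps$, this is $O(1/(t\eps^2)+n^2/(t^2\eps^4))$ times $\mu^2$. Thresholding at $\eps^2/8$ therefore separates $b=0$ from $b\ge\eps$ with $O(n/\eps^2)$ copies and error at most $0.1$.

\paragraph{General Gaussian states.} Send pairs of copies through balanced beam splitters. Each difference port carries the zero-mean state with the same $A$ and $B$, so the preceding test detects $b\ge\eps$.

It remains to detect the case $b<\eps$ and $\ell\ge\eps/2$. Measuring all momenta on a fresh copy gives a Gaussian sample with mean $k$ and covariance $\Sigma=\frac12(A+BA^{-1}B)$. In this case $\Sigma\preceq A$, so $|\Sigma^{-1/2}k|\ge\eps/2$. With $Cn/\eps^2$ samples, the empirical mean $\widehat k$ and covariance $\widehat\Sigma$ satisfy
\[
|\Sigma^{-1/2}(\widehat k-k)|\le\eps/20,\qquad\tfrac12\Sigma\preceq\widehat\Sigma\preceq2\Sigma
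\]
with probability at least $0.9$ \cite[Theorem 4.6.1]{Ver}. On this event, $\widehat k^T\widehat\Sigma^{-1}\widehat k$ is at most $\eps^2/200$ for a real input, and at least $\eps^2/10$ in the case at hand. We reject if it exceeds $\eps^2/20$ or if the test for $b$ rejects. This proves Theorem~\ref{thm:boson}.\qed

\section{Testing smooth classes}

This section proves Theorems~\ref{thm:smooth} and~\ref{thm:power}. Throughout, $\eps$ is sufficiently small in terms of $\calM$ alone.

\subsection{Geometry of the class}

For $\varphi\in\calM$, the \emph{normal space} is the orthogonal complement of $T_\varphi$ in $\varphi^\perp$ with respect to $\Re\ip\cdot\cdot$. Let $P$ be the real-orthogonal projection onto it, and let $(\nu_b)$ be a real-orthonormal basis of it.

\begin{lemma}\label{lem:tangent}
For every $\varphi\in\calM$,
\begin{equation}\label{eq:kappa2}
\kappa(\varphi)^2=\sum_a|P(\ri e_a)|^2=\Big\|\sum_b\nu_b\otimes\nu_b\Big\|^2.
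\end{equation}
For every $v\in\varphi^\perp$ with $|v|\le1$,
\begin{equation}\label{eq:linear}
\big|\dist(\varphi+v,\calM)-|Pv|\big|\le C_\calM|v|^2.
\end{equation}
\end{lemma}

\begin{proof}
Expanding \eqref{eq:kappa} gives $\kappa(\varphi)^2=\sum_{a,b}\ip{e_a}{e_b}^2=\dim T_\varphi-\sum_{a,b}(\Im\ip{e_a}{e_b})^2$. For fixed $a$, the sum over $b$ is the squared length of the projection of $\ri e_a$ onto $T_\varphi$. This proves the first identity.

The sum of $e\otimes e$ over a real-orthonormal basis of $\varphi^\perp$ does not depend on the basis. It vanishes for a basis made of pairs $e,\ri e$. This proves the second identity.

In the coordinates $v\mapsto\varphi+v$, the trace distance on a ball of small radius $\rho$ agrees with the Euclidean distance up to a factor $1+O(\rho^2)$. Near $0$, the manifold is a graph over $T_\varphi$ whose height is at most quadratic, uniformly in $\varphi$ by compactness. This gives \eqref{eq:linear} for small $v$, and enlarging $C_\calM$ covers the rest.
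\end{proof}

The largest fidelity of a product state with $\calM^{\otimes n}$ is the product of the largest fidelities of its factors with $\calM$. So if the factors are at distances $d_j$ from $\calM$, then
\begin{equation}\label{eq:product}
1-e^{-\sum_jd_j^2}\le\dist\Big(\bigotimes_j\psi_j,\calM^{\otimes n}\Big)^2\le\sum_jd_j^2.
\end{equation}

\subsection{Hard instances}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:smooth} and~\ref{thm:power}]
Suppose $\kappa>0$, and let $\varphi$ attain it. Use the chart $F(z)=\bigotimes_{j=1}^n(\varphi+z_j)$ with $z_j\in\varphi^\perp$. This is the coherent-state chart over $(\varphi^\perp)^n$, projected onto states with at most one boson per site. It is therefore $17$-regular by Lemma~\ref{lem:chart}.

Let $g_{ja}$ be independent standard real Gaussians, and put
\[
X_j=\frac{100\eps}{\kappa\sqrt n}\sum_ag_{ja}e_a.
\]
By \eqref{eq:kappa} and \eqref{eq:kappa2},
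\[
\norm{\Ex XX^T}_F=\frac{(100\eps)^2}{\kappa\sqrt n},\qquad\Ex\sum_j|P(\ri X_j)|^2=(100\eps)^2.
\]
We also have $\Ex|X|^2\le C_\calM\eps^2$ and $\Ex\sum_j|X_j|^4\le C_\calM\eps^4/n$. By Markov's inequality and Lemma~\ref{lem:smallball}, with probability at least $0.9$ we have
\[
|X|\le\tfrac13,\qquad\sum_j|X_j|^4\le C_\calM\frac{\eps^4}n,\qquad\sum_j|P(\ri X_j)|^2\ge16\eps^2.
\]
Work on this event, and suppose a tester uses $t\le\kappa\sqrt n/\eps^2$ copies, since otherwise we are done. Because $PX_j=0$, equations \eqref{eq:linear} and \eqref{eq:product} give
\[
\dist(\varphi_X,\calM^{\otimes n})\le C_\calM\frac{\eps^2}{\sqrt n}\le\frac1{100\sqrt t}.
\]
For $\varphi_{\ri X}$, equation \eqref{eq:linear} gives $(\sum_jd_j^2)^{1/2}\ge4\eps-C_\calM\eps^2\ge2\eps$. By \eqref{eq:product}, this state is $\eps$-far from $\calM^{\otimes n}$. None of the smallness conditions on $\eps$ depends on $n$. Theorem~\ref{thm:master} now gives $t\ge c\,\kappa\sqrt n/\eps^2$. The case $n=1$ supplies the $\kappa$ term in Theorem~\ref{thm:smooth}.

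For the remaining term, note that $\calM$ is not the whole space, so there is a unit normal vector $\nu$ at some $\varphi\in\calM$. By \eqref{eq:linear}, the state $\varphi+2\eps\nu$ is $\eps$-far from $\calM$. Then \eqref{eq:twopoint} gives $N(\calM,\eps)\ge1/(36\eps^2)$.
\end{proof}

\subsection{The algorithms}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:smooth}]
Let $t=\lceil C(1+\kappa)/\eps^2\rceil$ and $\rho=\eps^{2/3}$. Below, $o(\cdot)$ refers to $\eps\to0$ with $\calM$ fixed, uniformly in the input $\psi$.

Perform tomography on $t$ copies. Since $d$ is fixed and $t\rho^2\to\infty$, the resulting pure estimate is within $\rho$ of $\psi$ with probability $1-o(1)$. Condition on this event. If the estimate is more than $\rho$ from $\calM$, reject; this is correct because $\psi\notin\calM$. Otherwise, choose $\varphi\in\calM$ within $\rho$ of the estimate. Then $\psi\propto\varphi+v$, with $v\perp\varphi$ and $|v|=O(\rho)$.

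On $t$ fresh copies, apply Lemma~\ref{lem:ustat} with positive signs to
\[
h_b=\tfrac12\big(|\nu_b\rangle\langle\varphi|+|\varphi\rangle\langle\nu_b|\big).
\]
Here $m_b=\Re\ip{\nu_b}v/(1+|v|^2)$. Since $\rho^2=o(\eps)$, equation \eqref{eq:linear} gives $\sqrt\mu=\dist(\psi,\calM)+o(\eps)$. Thus $\mu\le\eps^2/4$ if $\psi\in\calM$, and $\mu\ge3\eps^2/4$ if $\psi$ is $\eps$-far from $\calM$.

We also have $v_b=\frac12\nu_b+o(1)$. Equations \eqref{eq:var} and \eqref{eq:kappa2} then give
\[
\Var\widehat\mu\le\frac{2\mu}t+\frac{(1+\kappa)^2}{t^2}.
\]
Accept if the outcome is at most $\eps^2/2$. For a large enough universal $C$, Chebyshev's inequality bounds the error of this step by $0.1$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:power}]
If $\kappa=0$, then every tangent space is complex by \eqref{eq:kappa2}. So $\calM$ is a compact complex submanifold, and by Chow's theorem it is a smooth algebraic subset of projective space \cite{GH}. Choose homogeneous polynomials $f_1,\dots,f_s$ of a common degree $k$ that vanish exactly on $\calM$ and whose differentials have common kernel $T_\varphi$ in $\varphi^\perp$, at each $\varphi\in\calM$. Generators of the ideal of $\calM$, multiplied by all monomials of suitable degrees, have these properties. By Taylor's theorem and compactness,
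\[
\sum_i|f_i(\psi)|^2\ge c_\calM\dist(\psi,\calM)^2\qquad\text{for all unit vectors }\psi.
\]
Write $f_i(\psi)=\ip{u_i}{\psi^{\otimes k}}$, and rescale so that $R=\sum_i|u_i\rangle\langle u_i|\preceq I$. The $k$-copy measurement with rejection operator $R$ never rejects a state of $\calM$. It rejects $\psi$ with probability at least $c_\calM\dist(\psi,\calM)^2$.

Run this measurement on each of the $n$ factors, and reject if any factor is rejected. By \eqref{eq:product}, a product state that is $\eps/2$-far from $\calM^{\otimes n}$ passes with probability at most $\exp(-c_\calM\eps^2/4)$. So $C_\calM/\eps^2$ repetitions suffice for product inputs. Fact~\ref{fact:known} and Lemma~\ref{lem:promise} remove the product assumption.
\end{proof}

\subsection{Examples}

Real vectors in $\C^d$, and vectors whose amplitudes all have equal modulus, have $\kappa^2=d-1$. Maximally entangled states in $\C^d\otimes\C^d$ have $\kappa^2=d^2-1$. Theorem~\ref{thm:smooth} gives the rates $\sqrt d/\eps^2$ and $d/\eps^2$ for small $\eps$. These are the rates familiar from uniformity testing \cite{Pan} and mixedness testing \cite{OW}, and here they arise as values of one invariant.

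Girardi et al.\ \cite{GWM} propose testing Gaussian unitaries applied to Fock states. Consider the orbit of $|1^\eta0^{n-\eta}\rangle$ under passive linear optics, with $2\le\eta\le n$. Moving a photon to an empty mode gives a complex tangent line, which contributes nothing to $\kappa$. Each pair of occupied modes gives the two tangent vectors $|20\rangle-|02\rangle$ and $\ri(|20\rangle+|02\rangle)$. All of these vectors are mutually orthogonal, so $\kappa^2=\eta(\eta-1)$. Testing these boson-sampling states within the $\eta$-photon space therefore takes $\Theta(\eta/\eps^2)$ copies, for $\eps$ sufficiently small in terms of $n$ and $\eta$.

\end{document}
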